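# Asymptotic normality of kernel regression estimators for random fields without a mixing rate, and the exact bandwidth range on infill-increasing lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nadaraya–Watson estimator for a strictly stationary random field on $\mathbb R^d$ with a $q$-dimensional covariate. There are $N_n$ sites with spacing at least $1/\Lambda_n$ and a limiting distribution of lags, where $\Lambda_n\to\infty$ and $\tau_n=N_n/\Lambda_n^d\to\infty$. The α-mixing coefficient, taken over index sets of unrestricted size, tends to zero at no prescribed rate. The one- and two-point distributions satisfy domination, continuity and second moment conditions. Let $h_n\to0$, $N_nh_n^q\to\infty$ and $1/(\Lambda_n^dh_n^q)\to L$. If $L=0$ or $L=\infty$, the centred estimator is asymptotically normal with no further restriction. If $0<L<\infty$, the same holds when $\tau_nh_n^{2q}\to\infty$, or when the covariate satisfies a three-point bound. For lattice points in growing rectangles and nonnegative kernels, these bandwidth conditions are necessary and sufficient for the limit theorem to hold throughout the two-point class.

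*Key words:* Central limit theorem, kernel regression, α-mixing, random field, infill-increasing sampling, pairwise independence

*MSC:* 62G08, 60F05, 60G60

## 1. Introduction

The regression estimator of Nadaraya (1964) and Watson (1964) has two classical limit laws. For independent data its values at distinct points are asymptotically independent and normal (Schuster, 1972). For a continuously observed process it can converge at the parametric rate, with a variance given by an integral over time lags (Cheze, 1992).

Let $(X_t,Y_t)$, $t\in\mathbb R^d$, be a strictly stationary field with $X_t\in\mathbb R^q$, observed on a finite set $\mathcal D_n$. The function $r(x)=E(\Phi(Y_t)\mid X_t=x)$ is estimated by

$$r_n(x)=\frac{\sum_{t\in\mathcal D_n}\Phi(Y_t)K((x-X_t)/h_n)}{\sum_{t\in\mathcal D_n}K((x-X_t)/h_n)}.$$

Karácsony and Filzmoser (2010), following the work of Fazekas and Chuprunov (2006) on densities, took for $\mathcal D_n$ the lattice of mesh $1/\Lambda_n\to0$ in a growing rectangle $T_n$. They showed that the two classical covariances add, the discrete one having weight $L=\lim 1/(\Lambda_n^dh_n^q)$. Their theorem needs $q=1$, bounded $\Phi$, $L<\infty$, a polynomial mixing rate and integrability of two-point quantities at large lags. It also confines $h_n$ between $|T_n|^{-1/2+\epsilon}$ and $|T_n|^{-1/4}$.

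We keep their mixing coefficient and remove the rate and the integrability at large lags. We also allow vector covariates, unbounded responses, irregular separated sites and $L=\infty$. Our main concern is the bandwidth. Consider their sampling scheme, a nonnegative kernel, and all fields satisfying conditions (C1)–(C4) below, which are weaker than theirs. We prove that the centred estimator satisfies the limit theorem for all these fields if and only if

$$|\mathcal D_n|h_n^q\to\infty\qquad\text{and, when }0<L<\infty,\qquad |T_n|h_n^{2q}\to\infty. \tag{1}$$

Thus an extra restriction is needed exactly when both covariances have positive weight. It can be dropped under a bound on three-point probabilities.

Without infill, rate-free limit theorems for density estimators are due to Bradley and Tran (1999) and Tone (2013). El Machkouri et al. (2020) treat regression on subsets of $\mathbb Z^d$ under minimal bandwidth conditions. For irregular sites with infill, see Lu and Tjøstheim (2014) on densities and Kurisu (2019, 2022) on regression. Kurisu's normal limits assume independent errors and mixing rates, and they have the discrete variance. The last four papers use weaker mixing coefficients than ours, so their results are not special cases of this one. Shimizu (2024, Theorem 5) obtains a two-term variance for independent growing clusters, assuming fourth moments and four-point densities. With unit cubes as clusters, that theorem requires $L>0$ and $\Lambda_n^{3d}=o(|T_n|)$. We know of no earlier necessary and sufficient bandwidth condition for this problem.

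Section 2 states the results and derives the theorem of Karácsony and Filzmoser from them. Section 3 contains the proofs, which start from Bradley's (1993) equivalence of α- and ρ-mixing. The main new steps are the verification of a Lindeberg condition from two-point information, and the construction of fields for which the limit theorem fails. Section 4 gives examples.

## 2. Notation and the main results

We write $\|\cdot\|$ for the maximum norm, $\varrho$ for the associated distance of sets, and $\mathbb R_0^d=\mathbb R^d\setminus\{0\}$. The symbol $|A|$ denotes cardinality or volume, and $\|\cdot\|_p$ is the $L^p$-norm. The letter $c$ stands for positive constants independent of $n$. Cubes have edges parallel to the axes and are half-open unless written otherwise.

A set is *$\Lambda$-separated* if its distinct points are at distance at least $1/\Lambda$. Throughout, $\Lambda_n\to\infty$ are integers, $\mathcal D_n$ is $\Lambda_n$-separated, $N_n=|\mathcal D_n|$, and

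$$\tau_n=\frac{N_n}{\Lambda_n^d}\to\infty,\qquad \nu_n=\frac1{N_n\Lambda_n^d}\sum_{s,t\in\mathcal D_n,\ s\ne t}\delta_{t-s}\to\nu\quad\text{vaguely}. \tag{2}$$

The second relation always holds along a subsequence. In the *lattice scheme*, $\mathcal D_n=T_n\cap(\mathbb Z/\Lambda_n)^d$, where the $T_n$ are increasing closed axis-parallel rectangles whose edge lengths are integers tending to infinity. Then $\tau_n\sim|T_n|$ and $\nu$ is Lebesgue measure.

A *kernel* is a bounded integrable Borel function on $\mathbb R^q$ with integral 1. We set $r_n(x)=0$ if its denominator vanishes. We always assume that

$$h_n\to0,\qquad L_n=\frac1{\Lambda_n^dh_n^q}\to L\in[0,\infty]. \tag{3}$$

The norming and the centring are

$$b_n=\sqrt{\frac{\tau_n}{1+L_n}}=\Big(\frac1{\tau_n}+\frac1{N_nh_n^q}\Big)^{-1/2},\qquad \bar r_n(x)=\frac{E\,\Phi(Y_0)K((x-X_0)/h_n)}{E\,K((x-X_0)/h_n)}.$$

Let $\xi_t=(X_t,Y_t)$ be strictly stationary with $E|\Phi(Y_0)|<\infty$. Put $\mathcal F_I=\sigma\{\xi_t:t\in I\}$ and

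$$\alpha(p)=\sup\{|P(A\cap B)-P(A)P(B)|: A\in\mathcal F_{I_1},\ B\in\mathcal F_{I_2},\ I_1,I_2\text{ finite},\ \varrho(I_1,I_2)\ge p\}.$$

Suppose that $X_0$ has a density $g$, and that $(X_0,X_u)$ has a density $g_u$ for $u\neq0$. Define

$$e_t=\Phi(Y_t)-r(X_t),\qquad e_t^B=|e_t|\,\mathrm I\{|e_t|>B\},\qquad v(x)=E(e_0^2\mid X_0=x),$$
$$a_u(x,y)=E(e_0e_u\mid X_0=x,X_u=y),\qquad \gamma_u=a_ug_u .$$

The *$\Lambda$-cells* are the cubes of edge $1/\Lambda$ centred at the points of $(\mathbb Z/\Lambda)^d$. The *central* cell is the one containing $0$. For $f\ge0$ we use the upper Riemann sum

$$U_\Lambda(f,G)=\Lambda^{-d}\sum_\Delta\sup_{\Delta\cap G}f,$$

where $\Delta$ runs over the non-central $\Lambda$-cells meeting $G$.

Fix distinct points $x_1,\dots,x_m\in\mathbb R^q$. The following conditions are understood for all $i,j\le m$.

**(C1)** $\alpha(p)\to0$ as $p\to\infty$.

**(C2)** $g$ is bounded, $g$ and $v$ are continuous at $x_i$, $g(x_i)>0$, and $\int|r(x_i-hz)-r(x_i)|^2|K(z)|\,dz\to0$ as $h\to0$.

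**(C3)** There are finite functions $\psi,\kappa\ge0$ such that, for all $u\ne0$, $B\ge0$ and $x,y$,

$$g_u(x,y)+|\gamma_u(x,y)|\le\psi(u),\qquad E\big((e_0^B)^2\mid X_0=x\big)g(x)\le\kappa(B),$$
$$E\big(e_0^Be_u^B\mid X_0=x,X_u=y\big)g_u(x,y)\le\kappa(B)\psi(u).$$

Here $\kappa(B)\to0$ as $B\to\infty$, $\psi$ is bounded on compact subsets of $\mathbb R_0^d$, and

$$\omega(\eta):=\limsup_{\Lambda\to\infty}U_\Lambda(\psi,\{\|u\|\le\eta\})\to0\quad\text{as }\eta\to0 .$$

**(C4)** The function $u\mapsto\gamma_u(x_i,x_j)$ is continuous almost everywhere. For every compact $G\subset\mathbb R_0^d$,

$$U_\Lambda\big(|\gamma_\cdot(x,y)-\gamma_\cdot(x_i,x_j)|,G\big)\to0\quad\text{as }(\Lambda,x,y)\to(\infty,x_i,x_j).$$

Condition (C3) is a local form of the condition of Castellana and Leadbetter (1986). Its two inequalities involving $\kappa$ are automatic if $\Phi$ is bounded, or if $g$ is bounded and the errors are square integrable and independent of the field $X$. Condition (C4) holds if $\gamma_u(x,y)$ is jointly continuous for $u\ne0$. The next condition is used only as an alternative to a bandwidth restriction.

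**(C5)** For every $\eta>0$ there is a $c_\eta$ such that $P(\|X_{t_l}-x_i\|\le h,\ l=1,2,3)\le c_\eta h^{3q}$ for all $h>0$ and all $t_1,t_2,t_3$ with mutual distances in $[\eta,1]$.

Nothing is assumed about the growth of $c_\eta$ as $\eta\to0$.

Let $w_R(u)=\prod_{l=1}^d(1-|u_l|/R)_+$ and

$$\sigma(x_i,x_j)=\lim_{R\to\infty}\int w_R(u)\gamma_u(x_i,x_j)\,\nu(du). \tag{4}$$

This equals $\int\gamma_u(x_i,x_j)\nu(du)$ when that integral converges absolutely. Put

$$\Sigma^{(m)}=\Big(\frac{\sigma(x_i,x_j)}{g(x_i)g(x_j)}\Big)_{i,j\le m},\qquad D_0=\operatorname{diag}\Big(\frac{v(x_i)}{g(x_i)}\int K^2\Big)_{i\le m}.$$

We first recall the result to be improved.

**Theorem A** (Theorem 1 in Karácsony and Filzmoser, 2010). *Consider the lattice scheme with $q=1$, $L<\infty$ and $\Phi$ bounded. Let the kernel be a continuous symmetric density with finite variance and $|z|^3K(z)\to0$ as $|z|\to\infty$. Let $g>0$, and let $a_u,g_u,v,r,r',r'',g,g',g''$ be bounded and continuous. Suppose that $u\mapsto g_u-g\otimes g$ and $u\mapsto\gamma_u$ are Riemann integrable in the supremum norm on compact rectangles in $\mathbb R_0^d$, and that their norms are directly Riemann integrable. Suppose that, for some $a>1$,*

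$$\int_0^\infty p^{2d-1}\alpha(p)^{\frac{a-1}a}dp<\infty,\qquad h_n^{-1}\le c|T_n|^{\frac{a^2}{(3a-1)(2a-1)}},\qquad |T_n|h_n^4\to0. \tag{5}$$

*If $\Sigma^{(m)}+LD_0$ and the corresponding matrix for the density estimator are positive definite, then $\sqrt{\tau_n}\,(r_n(x_i)-r(x_i))_{i\le m}\Rightarrow\mathcal N(0,\Sigma^{(m)}+LD_0)$.*

Direct Riemann integrability means that the upper and lower sums over all non-central cells have the same finite limit as the mesh tends to zero.

Our results are as follows.

**Theorem 1.** *Assume (2), (3), (C1)–(C4) and $N_nh_n^q\to\infty$. If $0<L<\infty$, assume in addition either $\tau_nh_n^{2q}\to\infty$ or (C5). Then the limits (4) exist and*

$$b_n\big(r_n(x_i)-\bar r_n(x_i)\big)_{i\le m}\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\frac1{1+L}\Sigma^{(m)}+\frac L{1+L}D_0 . \tag{6}$$

*Here $\Sigma=D_0$ if $L=\infty$, and $\Sigma$ may be singular.*

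**Theorem 2.** *Fix a lattice scheme, a kernel $K\ge0$ and bandwidths satisfying (3). Then (6) holds for all fields and functions $\Phi$ satisfying (C1)–(C4) if and only if (1) holds.*

*If (1) fails, there is a counterexample with finite range of dependence, bounded $\Phi$, $r=0$ and pairwise independent standard normal covariates. For $q=1$ and $0<L<\infty$ it satisfies all the assumptions that Theorem A makes on the field.*

The covariance can be estimated without knowing the regime, by Bartlett weights as in Conley (1999). Write $K_t^i=K((x_i-X_t)/h_n)$ and

$$\hat e_t^{\,i}=\frac{(\Phi(Y_t)-r_n(x_i))K_t^i}{\sum_{s\in\mathcal D_n}K_s^i},\qquad \hat\Sigma_n=\Big(\sum_{s,t\in\mathcal D_n}w_{R_n}(t-s)\hat e_s^{\,i}\hat e_t^{\,j}\Big)_{i,j\le m}.$$

**Corollary 3.** *Under the assumptions of Theorem 1, let $R_n\to\infty$ and $R_n^d/\tau_n\to0$. Then $b_n^2\hat\Sigma_n\to\Sigma$ in probability. Hence, if $\Sigma$ is nonsingular, $\hat\Sigma_n^{-1/2}(r_n(x_i)-\bar r_n(x_i))_{i\le m}$ is asymptotically standard normal.*

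**Remark 4.** Theorem 1 contains Theorem A. A stationary field given on $\bigcup T_n$ extends in law to $\mathbb R^d$, since every finite set has a translate in $\bigcup T_n$. Conditions (C1) and (C2) are clear.

For (C3), take $\psi(u)=\sup|g_u-g\otimes g|+\sup|\gamma_u|+\sup g^2$. A directly Riemann integrable $f\ge0$ is integrable and is bounded outside each neighbourhood of $0$. Comparing its upper and lower sums gives $U_\Lambda(f,\{\|u\|\le\eta\})\le\int_{\|u\|\le2\eta}f+o(1)$. Hence $\omega(\eta)\to0$.

For (C4), fix a compact rectangle in $\mathbb R_0^d$. Two Riemann sums of $\gamma_\cdot(x,y)$ with small mesh differ by at most $\epsilon$, uniformly in $(x,y)$. Choosing the tags for each $(x,y)$ separately shows that the upper and lower sums also differ by at most $\epsilon$. Thus $\gamma_\cdot(x_i,x_j)$ is continuous almost everywhere, and the upper sum of $|\gamma_\cdot(x,y)-\gamma_\cdot(x_i,x_j)|$ exceeds its integral by at most $2\epsilon$. That integral tends to zero by bounded convergence. Now cover $G$ by the interiors of finitely many such rectangles.

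The exponent of $|T_n|$ in the middle condition of (5) is less than $1/2$, so $\tau_nh_n^2\to\infty$ and $N_nh_n\to\infty$. Finally, Taylor's formula gives

$$\bar r_n(x)-r(x)=h_n^2\Big(\frac{r''(x)}2+\frac{r'(x)g'(x)}{g(x)}\Big)\int z^2K(z)\,dz+o(h_n^2).$$

So $\bar r_n$ can be replaced by $r$ when $|T_n|h_n^4\to0$. For larger bandwidths, (6) remains valid and this formula gives the leading bias.

**Remark 5.** If the covariates in Theorem 2 are replaced by mutually independent ones, the laws of all pairs $(\xi_s,\xi_t)$ are unchanged and (C5) holds. So when $0<L<\infty$ and (1) fails, the two-point laws do not determine whether (6) is true, even for finitely dependent fields. Neither Theorem A nor Theorem 1 assumes path regularity, and our counterexample has none. We do not claim that (1) is necessary within the smaller class of fields with continuous paths.

## 3. Proofs of the main theorems

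Condition (C1) is assumed throughout this section. We need two known results, and we include their short proofs in the form used here.

**Theorem B** (Bradley, 1993). *Let $I_1,I_2$ be finite with $\varrho(I_1,I_2)\ge p$. If $U\in L^2(\mathcal F_{I_1})$ and $V\in L^2(\mathcal F_{I_2})$ are centred, then $|EUV|\le2\pi\alpha(p)\|U\|_2\|V\|_2$.*

*Proof.* We may suppose that $U,V$ take finitely many values and have unit variances and correlation $\rho\ge0$. Take $k$ translates $(U_l,V_l)$ and let their mutual distances tend to infinity. By (C1), their joint law tends to that of independent copies. The union of the translates of $I_1$ is eventually at distance at least $p$ from that of $I_2$. So for independent copies the indicators of $\{\sum U_l>0\}$ and $\{\sum V_l>0\}$ have covariance at most $\alpha(p)$. As $k\to\infty$, the central limit theorem gives $(2\pi)^{-1}\arcsin\rho\le\alpha(p)$. ∎

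**Theorem C** (cf. Bryc and Smoleński, 1993; Peligrad and Gut, 1999). *Let $Q$ run over finitely many cubes of a grid with edge at least 1. Let $W_Q$ be a centred function of finitely many $\xi_t$, $t\in Q$. Then, with $c$ depending only on $d$ and $\alpha(\cdot)$,*

$$E\Big(\sum W_Q\Big)^2\le c\sum EW_Q^2,\qquad E\Big(\sum W_Q\Big)^4\le c\sum EW_Q^4+c\Big(\sum EW_Q^2\Big)^2 .$$

*Proof.* Choose an integer $p$ with $2\pi\alpha(p)\le1/8$. After splitting the grid into $(p+1)^d$ classes, we may assume that the cubes are at mutual distances at least $p$. Let $U,V$ be the sums over two complementary subfamilies, which generate σ-algebras $\mathcal A,\mathcal B$.

On $\mathcal B$-measurable variables, the map $W\mapsto E(W\mid\mathcal A)-EW$ has norm at most $1/8$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz–Thorin theorem its norm in $L^4$ is at most $1/2$. Hence $\|U-V\|_l\ge\|U\|_l-\frac12\|V\|_l$ for $l=2,4$. Adding the symmetric inequality gives $\|U+V\|_l\le4\|U-V\|_l$.

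Averaging over all splittings yields $E(\sum W_Q)^2\le16\sum EW_Q^2$ and $E(\sum W_Q)^4\le cE(\sum W_Q^2)^2$. To finish, apply the first bound to $W_Q^2-EW_Q^2$. ∎

For $z\in[0,R)^d$, let $\mathcal P_{R,z}$ be the grid of edge $R$ with a vertex at $z$. For uniformly distributed $z$, the points $s,t$ lie in the same cube with probability $w_R(t-s)$. Therefore

$$[y]_R^2:=\sum_{s,t\in\mathcal D_n}w_R(t-s)y_sy_t=R^{-d}\int_{[0,R)^d}\sum_{Q\in\mathcal P_{R,z}}\Big(\sum_{t\in Q\cap\mathcal D_n}y_t\Big)^2dz, \tag{7}$$

and $[\cdot]_R$ is a seminorm.

Part (b) of the next lemma is a version, for our sites, of the Lindeberg theorems of Peligrad (1996) and Bradley and Tone (2017). The random splitting in its proof is as in Bradley (1992).

**Lemma 6.** *Let $Z_t=Z_{n,t}$ be centred functions of $\xi_t$. Put $S(A)=\sum_{t\in A\cap\mathcal D_n}Z_t$, $S=S(\mathbb R^d)$ and $\mu(A)=|A\cap\mathcal D_n|/N_n$. Suppose that $ES(A)^2\le c\mu(A)$ for all $A$.*

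*(a) For $R>1$ we have $|ES^2-E[Z]_R^2|\le c(\alpha(\sqrt R)+R^{-1/4})$.*

*(b) Suppose also that $ES^2\to\sigma^2$ and that, for every $\delta>0$,*

$$\beta_n(\delta):=\sup_A\frac{E\,S(A)^2\mathrm I\{|S(A)|>\delta\}}{\mu(A)}\to0, \tag{8}$$

*where $A$ runs over the nonempty subsets of $\mathcal D_n$ contained in a unit cube. Then $S\Rightarrow\mathcal N(0,\sigma^2)$. Moreover, $[Z]_{R_n}^2\to\sigma^2$ in probability whenever $R_n\to\infty$ and $R_n^d/\tau_n\to0$.*

*Proof.* (a) Let the sets $A_l$ have mutual distances at least $p$. Assign each of them by a fair coin to one of two unions $A',A''$. The sum $\sum_{l\ne l'}ES(A_l)S(A_{l'})$ is four times the average of $ES(A')S(A'')$. By Theorem B,

$$\Big|ES\Big(\bigcup A_l\Big)^2-\sum ES(A_l)^2\Big|\le c\alpha(p). \tag{9}$$

For $Q\in\mathcal P_{R,z}$, let $Q^\circ$ be the concentric cube of edge $R-\sqrt R$. Let $C_z$ be the complement of $\bigcup Q^\circ$. The average of $\mu(C_z)$ over $z$ is at most $d/\sqrt R$. By the Cauchy–Schwarz inequality,

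$$\Big|ES^2-ES\Big(\bigcup Q^\circ\Big)^2\Big|+\sum_Q|ES(Q)^2-ES(Q^\circ)^2|\le c\mu(C_z)^{1/2}.$$

Apply (9) to the cubes $Q^\circ$, average over $z$ and use (7).

(b) Given a set $G$, write $S(G)=\sum_QS(G\cap Q)$ over a unit grid. Truncate each term at level $\delta$ and centre both parts. This gives $S(G)=S'+S''$, where by Theorem C

$$E(S')^4\le c\delta^2\mu(G)+c\mu(G)^2,\qquad E(S'')^2\le c\beta_n(\delta)\mu(G).$$

Also $S(G)^2\mathrm I\{|S(G)|>\epsilon\}\le4(S'')^2+16\epsilon^{-2}(S')^4$. So for disjoint sets $G_l$,

$$\sum_lE\,S(G_l)^2\mathrm I\{|S(G_l)|>\epsilon\}\le c\beta_n(\delta)+c\epsilon^{-2}\big(\delta^2+\max_l\mu(G_l)\big). \tag{10}$$

Take $R=R_n$ as in the statement, and choose $z$ with $\mu(C_z)\le d/\sqrt{R_n}$. Then $S(C_z)\to0$ in $L^2$, and $\mu(Q)\le(2R_n)^d/\tau_n\to0$ uniformly in $Q\in\mathcal P_{R_n,z}$. Let the integers $k_n\to\infty$ grow so slowly that $k_n\alpha(\sqrt{R_n})\to0$ and $k_n(2R_n)^d\le\tau_n$.

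Collect the cubes $Q^\circ$ meeting $\mathcal D_n$ into unions $G_l$, closing each union as soon as its $\mu$-mass reaches $1/k_n$. There are at most $k_n+1$ unions, each of mass at most $2/k_n$. Complex variables bounded by 1 and based on sets at distance $p$ have covariance at most $16\alpha(p)$ in modulus (Volkonskii and Rozanov, 1959). So the characteristic function of $\sum S(G_l)$ differs from that for independent summands by at most $16k_n\alpha(\sqrt{R_n})$. By (9), $\sum ES(G_l)^2\to\sigma^2$. Letting $n\to\infty$ and then $\delta\to0$ in (10) gives Lindeberg's condition. Hence $S\Rightarrow\mathcal N(0,\sigma^2)$.

Finally, for any $z$, truncation and Theorem C give

$$E\Big|\sum_{Q\in\mathcal P_{R_n,z}}\big(S(Q)^2-ES(Q)^2\big)\Big|\le2\sum_QE\,S(Q)^2\mathrm I\{|S(Q)|>\epsilon\}+c\epsilon .$$

By (10), the left side tends to zero uniformly in $z$. Now use (7) and (a). ∎

Call a finitely supported measure *$\Lambda$-thin* if it gives mass zero to the central $\Lambda$-cell and mass at most $\Lambda^{-d}$ to every other $\Lambda$-cell. The integral of $f\ge0$ over $G$ with respect to such a measure is at most $U_\Lambda(f,G)$. A cell contains at most one point of a $\Lambda$-separated set, so $\nu_n$ is $\Lambda_n$-thin. For $u\ne0$ put

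$$\begin{aligned}k^{ij}_{h,h'}(u)&=(hh')^{-q}E\,e_0K\Big(\frac{x_i-X_0}h\Big)e_uK\Big(\frac{x_j-X_u}{h'}\Big)\\&=\iint K(z)K(z')\gamma_u(x_i-hz,x_j-h'z')\,dz\,dz'.\end{aligned}$$

**Lemma 7.** *Assume (C3) and (C4). Let $\Lambda\to\infty$ and $h,h'\to0$ along a sequence, and let $\Lambda$-thin measures $\tilde\nu$ converge vaguely to $\nu^*$. Then, for every continuous $w$ with compact support,*

$$\int w\,k^{ij}_{h,h'}\,d\tilde\nu\to\int w(u)\gamma_u(x_i,x_j)\,\nu^*(du),$$

*and the last integral converges absolutely.*

*Proof.* Thinness implies that $\nu^*$ is dominated by Lebesgue measure. Let $w$ vanish outside $\{\|u\|\le R\}$ and put $G=\{\eta\le\|u\|\le R\}$. By (C4) and dominated convergence in $(z,z')$,

$$\int_G|k^{ij}_{h,h'}(u)-\gamma_u(x_i,x_j)|\,\tilde\nu(du)\to0 .$$

The functions $\mathrm I_Gw\gamma_\cdot(x_i,x_j)$ and $\mathrm I_G|\gamma_\cdot(x_i,x_j)|$ are bounded and continuous $\nu^*$-almost everywhere, so their integrals converge. Applying this to smaller annuli gives $\int_{\|u\|\le\eta}|\gamma_u(x_i,x_j)|\nu^*(du)\le\omega(\eta)$. Since $|k^{ij}_{h,h'}|\le c\psi$, the ball $\|u\|<\eta$ contributes at most $c\omega(\eta)$ to the left side in the limit. Let $\eta\to0$. ∎

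**Proof of Theorem 1.** We often omit the index $n$, and we take $n$ large. Put $\lambda=\Lambda^dh^q=1/L_n$ and

$$s_n^2=Nh^q(1+\lambda)=\tau\lambda(1+\lambda).$$

Then $b_n=Nh^q/s_n$, and both $b_n$ and $s_n$ tend to infinity. We have $b_n(r_n(x_i)-\bar r_n(x_i))=(J_1^i+J_2^i)/J_3^i$, where

$$J_1^i=\frac1{s_n}\sum_{t\in\mathcal D_n}e_tK_t^i,\qquad J_2^i=\frac1{s_n}\sum_{t\in\mathcal D_n}(r(X_t)-\bar r_n(x_i))K_t^i,\qquad J_3^i=\frac1{Nh^q}\sum_{t\in\mathcal D_n}K_t^i .$$

The summands of $J_1^i$ and $J_2^i$ are centred.

*Step 1: moment bounds and the terms $J_2,J_3$.* Let $A$ be a $\Lambda$-separated subset of a unit cube. For $0<\eta<1$,

$$\sum_{s,t\in A,\ s\ne t}\psi(t-s)\le|A|\Lambda^d\Big(U_\Lambda(\psi,\{\|u\|\le\eta\})+\frac{|A|}{\Lambda^d}\sup_{\eta\le\|u\|\le1}\psi(u)\Big). \tag{11}$$

As $|A|\le\Lambda^d$, the left side is at most $c|A|\Lambda^d$. For a function $f$ on $\mathbb R^q$, write $f_t=f((x_i-X_t)/h)$. Separating diagonal and off-diagonal terms, we obtain from (C2) and (C3)

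$$\begin{aligned}E\Big(\sum_{t\in A}|f_t|\Big)^2&\le c|A|h^q(\|f\|_2^2+\lambda\|f\|_1^2),\\E\Big(\sum_{t\in A}e_t^B|f_t|\Big)^2&\le c\kappa(B)|A|h^q(\|f\|_2^2+\lambda\|f\|_1^2).\end{aligned} \tag{12}$$

By Theorem C it follows that, for every $A\subset\mathcal D_n$,

$$\operatorname{var}\sum_{t\in A}f_t+\operatorname{var}\sum_{t\in A}e_tf_t\le c\,s_n^2\mu(A)(\|f\|_2^2+\|f\|_1^2). \tag{13}$$

Thus $\operatorname{var}J_3^i\le c/b_n^2$. Since $EJ_3^i\to g(x_i)$, we get $J_3^i\to g(x_i)$ in probability. By (C2), $\bar r_n(x_i)\to r(x_i)$, and $f(z)=(r(x_i-hz)-\bar r_n(x_i))K(z)$ tends to zero in $L^1$ and $L^2$. So (13) gives $J_2^i\to0$ in $L^2$.

*Step 2: the covariance of $J_1$.* Fix $\theta\in\mathbb R^m$ and put $Z_t=s_n^{-1}\sum_i\theta_ie_tK_t^i$, so that $S=\sum_i\theta_iJ_1^i$. By (13), Lemma 6(a) applies. Direct calculation gives

$$E[Z]_R^2=\sum_{i,j}\theta_i\theta_j\Big(\frac{L_n}{1+L_n}h^{-q}Ee_0^2K_0^iK_0^j+\frac1{1+L_n}\int w_R\,k_{h,h}^{ij}\,d\nu_n\Big),$$

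where

$$h^{-q}Ee_0^2K_0^iK_0^j=\int K(z)K\Big(z+\frac{x_j-x_i}h\Big)(vg)(x_i-hz)\,dz .$$

Since $vg\le\kappa(0)$ and $K\in L^2$, this tends to $v(x_i)g(x_i)\int K^2$ for $i=j$, and to zero otherwise. By Lemma 7, $E[Z]_R^2\to\theta^\top\Gamma_R\theta$, where $\Gamma_R$ is the symmetric matrix with entries

$$\frac L{1+L}\mathrm I\{i=j\}\,v(x_i)g(x_i)\int K^2+\frac1{1+L}\int w_R(u)\gamma_u(x_i,x_j)\,\nu(du).$$

Lemma 6(a) shows that $\limsup_n|ES^2-\theta^\top\Gamma_R\theta|\to0$ as $R\to\infty$. Hence $\Gamma=\lim_R\Gamma_R$ exists and $ES^2\to\theta^\top\Gamma\theta$. The same argument with the particular bandwidth $h_n=\Lambda_n^{-d/q}$ shows that the limits (4) exist. Thus $\Gamma_{ij}=g(x_i)g(x_j)\Sigma_{ij}$.

Steps 1 and 2 have not used the additional assumption for $0<L<\infty$.

*Step 3: the Lindeberg condition.* It remains to prove (8). If $y=y_1+\dots+y_m$, then $y^2\mathrm I\{|y|>\delta\}\le m^2\sum y_i^2\mathrm I\{|y_i|>\delta/m\}$. So we may consider a single $i$. By stationarity, it suffices to prove

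$$E\,H_n^2\mathrm I\{|H_n|>\delta s_n\}=o\big(|A_n|h^q(1+\lambda)\big),\qquad H_n=\sum_{t\in A_n}e_tK_t^i, \tag{14}$$

for every sequence of nonempty $\Lambda_n$-separated sets $A_n\subset[0,1)^d$. By passing to subsequences, we may assume that $\phi_n=\Lambda_n^{-d}\sum_{t\in A_n}\delta_t$ converges weakly to a measure $\phi$ of total mass $\ell\in[0,1]$. We shall use the inequality

$$(y+y')^2\mathrm I\{|y+y'|>2a\}\le4y^2\mathrm I\{|y|>a\}+4(y')^2. \tag{15}$$

*Case 1: $L=\infty$ or $\ell=0$.* Let $H_n^*$ be a summand of $H_n$ of largest modulus. The square of any other summand is at most the modulus of its product with $H_n^*$. Therefore

$$(H_n-H_n^*)^2\le\sum_{s,t\in A_n,\ s\ne t}|e_sK_s^i\,e_tK_t^i| .$$

The right side has expectation at most $ch^{2q}\sum_{s\ne t}\psi(t-s)$. By (11), this is $o(|A_n|h^q(1+\lambda))$. Indeed, either $\lambda\to0$, or the bracket in (11) has upper limit at most $\omega(\eta)$ for every $\eta$. Moreover,

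$$E(H_n^*)^2\mathrm I\{|H_n^*|>\delta s_n/2\}\le|A_n|h^q\|K\|_2^2\,\kappa\Big(\frac{\delta s_n}{2\sup|K|}\Big)=o(|A_n|h^q).$$

Now (15) gives (14).

*Case 2: $L=0$ and $\ell>0$.* We show that $V_n=H_n/\lambda$ is a Cauchy sequence in $L^2$. This adapts the $L^2$ construction of local time (see Bosq and Davydov, 1999).

Let $n,n'\to\infty$, labelled so that $\Lambda_{n'}\ge\Lambda_n$. The expectation $EV_nV_{n'}$ is an integral over pairs $(s,t)$ with respect to $\phi_n\otimes\phi_{n'}$. For each $\Lambda_{n'}$-cell, the pairs with $t-s$ in that cell have mass at most $\Lambda_{n'}^{-d}$. By the Cauchy–Schwarz inequality, the central cell contributes at most

$$c\Lambda_{n'}^{-d}(h_nh_{n'})^{-q/2}\le c(L_nL_{n'})^{1/2}\to0 .$$

The remaining pairs contribute $\int k^{ii}_{h_n,h_{n'}}d\tilde\nu$. Here $\tilde\nu$ is $\Lambda_{n'}$-thin, is supported in $[-1,1]^d$, and converges to the image of $\phi\otimes\phi$ under $(s,t)\mapsto t-s$. By Lemma 7,

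$$EV_nV_{n'}\to\iint\gamma_{t-s}(x_i,x_i)\,\phi(ds)\phi(dt).$$

This includes $n=n'$, so $E(V_n-V_{n'})^2\to0$. Hence the $V_n^2$ are uniformly integrable. Since $s_n/\lambda\ge\sqrt\tau\to\infty$ and $|A_n|h^q(1+\lambda)\sim\ell\lambda^2$, (14) follows.

*Case 3: $0<L<\infty$ and $\ell>0$.* Now $|A_n|h^q(1+\lambda)\asymp1$ and $s_n^2\asymp\tau$. Let $H_n^B$ be the sum of those terms of $H_n$ for which $|e_t|\le B$ and $\|X_t-x_i\|\le Bh$. Apply (12) to $K$ at level $B$, and to $K(z)\mathrm I\{\|z\|>B\}$ at level $0$. This gives

$$\lim_{B\to\infty}\limsup_nE(H_n-H_n^B)^2=0 .$$

Let $M$ count the sites $t\in A_n$ with $\|X_t-x_i\|\le Bh$. Then $|H_n^B|\le BM\sup|K|$. By (15), it suffices to show, for all fixed $B,\delta>0$, that

$$E\,M^2\mathrm I\{M>\delta s_n\}\to0. \tag{16}$$

If $\tau h^{2q}\to\infty$, this is immediate, because $M\le\Lambda^d\asymp h^{-q}=o(s_n)$.

Suppose instead that (C5) holds. Among the counted sites, let $M'$ be the number of ordered pairs of distinct sites at distance less than $\eta$. Let $M''$ be the number of ordered triples with mutual distances at least $\eta$. Then

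$$M(M-1)(M-2)\le3(M-2)M'+M''.$$

For $\delta s_n>3$ this implies

$$M^2\mathrm I\{M>\delta s_n\}\le6M'+\frac{2M''}{\delta s_n-2}.$$

By (C3), $EM'\le(2B)^{2q}\lambda^2U_\Lambda(\psi,\{\|u\|\le\eta\})$. By (C5), $EM''\le c_\eta B^{3q}\lambda^3$. So the upper limit in (16) is at most $6(2B)^{2q}L^{-2}\omega(\eta)$. Letting $\eta\to0$ proves (16).

Thus (8) holds in all cases. Lemma 6(b) and the Cramér–Wold device give $(J_1^i)_{i\le m}\Rightarrow\mathcal N(0,\Gamma)$. Together with Step 1, this proves (6). ∎

**Proof of Theorem 2.** Sufficiency is contained in Theorem 1. For necessity we build a field with rare large clusters that the two-point laws do not detect. It is classical that pairwise independence does not imply a central limit theorem (see Janson, 1988). We obtain stationarity by the hard-core thinning of Matérn (1960).

*The response.* Take a Poisson process of unit intensity on $\mathbb R^d$ and give its points independent fair signs. Call a point *isolated* if no other point is within distance 4. Let $Y_t$ be the sign of the isolated point within distance 2 of $t$, if there is one, and let $Y_t=0$ otherwise. There is at most one such point. Let $\Phi$ be the sign function. Then $EY_0=0$ and

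$$EY_0Y_u=\exp(-8^d)\prod_{l=1}^d(4-|u_l|)_+ .$$

The covariate field will be independent of this construction, strictly stationary and finitely dependent. Its values will be pairwise independent with the standard normal density $g$. Consequently $r=\bar r_n=0$, $v$ is a positive constant, $g_u=g\otimes g$ and $\gamma_u=(EY_0Y_u)\,g\otimes g$. So (C1)–(C4) hold. If $q=1$ and $0<L<\infty$, the assumptions of Theorem A on the field hold too. In particular, both of its matrices are sums of a positive semidefinite matrix and a positive diagonal one.

Suppose first that $N_nh_n^q=\tau_n/L_n$ does not tend to infinity. Then $L=\infty$. Take mutually independent covariates. Along a subsequence, $|b_nr_n(x_1)|\le(N_nh_n^q)^{1/2}$ is bounded by a constant. Since $\Sigma_{11}>0$, (6) fails.

It remains to treat $0<L<\infty$ when $\vartheta_n=\tau_nh_n^{2q}\to\vartheta\in[0,\infty)$ along a subsequence. We work along this subsequence.

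*The covariate.* Choose $k_0>0$ and a Borel set $H\subset\mathbb R^q$ of positive volume, bounded and bounded away from $0$, on which $K\ge k_0$. Put

$$I_n=x_1-h_nH,\qquad p_n=\int_{I_n}g,\qquad \pi_n=\min(p_n,\Lambda_n^{-d})\asymp h_n^q .$$

After thinning and relabelling the subsequence, the sets $I_n$ are disjoint, $\Lambda_1\ge4$ and $\Lambda_{n+1}\ge4\Lambda_n$. Then

$$\sum_j\pi_j\le\frac13,\qquad \Lambda_n^d\sum_{j>n}\pi_j\le\frac13. \tag{17}$$

Let $\mathcal B_n=[0,1)^d\cap(\mathbb Z/\Lambda_n)^d$. Define a random subset $\chi_n$ of $\mathcal B_n$ as follows. It equals $\mathcal B_n$ with probability $\pi_n^2$, it equals any given singleton with probability $\pi_n-\pi_n^2$, and otherwise it is empty. This is possible because $\Lambda_n^d\pi_n\le1$. The events $\{k\in\chi_n\}$, $k\in\mathcal B_n$, have probability $\pi_n$ and are pairwise independent.

To every pair $(n,t)$, $t\in\mathbb R^d$, attach three objects: a mark, present with probability $\Lambda_n^{-d}$; a copy $\chi_{n,t}$ of $\chi_n$; and a Bernoulli variable with mean $\pi_n$. All these objects are independent. Call $t$ an *$n$-root* if it is marked at level $n$ and no other point of $t+(\mathbb Z/\Lambda_n)^d$ at distance less than 1 is marked at that level. The boxes $t+\mathcal B_n$ of distinct $n$-roots are disjoint.

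If $s$ lies in the box of an $n$-root $t$, put $\zeta_n(s)=\mathrm I\{s-t\in\chi_{n,t}\}$. Otherwise let $\zeta_n(s)$ be the Bernoulli variable attached to $(n,s)$. Given the marks, the variables $\zeta_n(s)$, $s\in\mathbb R^d$, are pairwise independent with mean $\pi_n$. So the same is true unconditionally.

Let $\zeta^*(s)$ be the largest $n$ with $\zeta_n(s)=1$. Put $\zeta^*(s)=0$ if there is no such $n$, and also on the null event that there are infinitely many. Different levels are independent, so the $\zeta^*(s)$ are pairwise independent. Since $P(\zeta^*(0)=n)\le p_n$ for $n\ge1$ and the $I_n$ are disjoint, the function

$$g^*=g-\sum_{n\ge1}P(\zeta^*(0)=n)\,\frac{g\,\mathrm I_{I_n}}{p_n}$$

is nonnegative. Its integral is $P(\zeta^*(0)=0)\ge2/3$.

Using a new independent variable at each $s$, draw $X_s$ from the density $g\mathrm I_{I_n}/p_n$ if $\zeta^*(s)=n\ge1$, and from $g^*/\int g^*$ if $\zeta^*(s)=0$. The $X_s$ are pairwise independent with density $g$. Each is obtained, by a translation invariant rule, from the objects attached to countably many points within distance 2. So $X$ is strictly stationary and finitely dependent, as required.

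*Failure of (6).* Consider the points $k\in20\mathbb Z^d$ with $k+[0,2]^d\subset T_n$. For large $n$ there are at least $c\tau_n$ of them. Let $F_k$ be the event that $k+[0,2]^d$ contains an isolated Poisson point and at least $\Lambda_n^d$ sites $t\in\mathcal D_n$ with $X_t\in I_n$. These events are independent.

The cube contains an isolated point with a fixed positive probability. The set $k+\mathcal B_n$ contains an $n$-root, necessarily unique, with probability

$$(1-\Lambda_n^{-d})^{(2\Lambda_n-1)^d-1}\ge4^{-2^d}.$$

The random subset attached to that root is all of $\mathcal B_n$ with probability $\pi_n^2$. By (17), with probability at least $2/3$ all $\zeta_j$, $j>n$, vanish on its box. Hence $P(F_k)\ge ch_n^{2q}$. The number $B_n$ of events $F_k$ that occur therefore stochastically dominates a binomial variable with mean $c_1\vartheta_n$ and number of trials tending to infinity, where $c_1>0$.

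Condition on $X$ and on the positions of the Poisson points. Then $s_nJ_1^1$ is a sum of independent fair signs with nonnegative weights. At least $B_n$ of the weights are not less than $k_0\Lambda_n^d$. If $B_n\ge l$, choose $l$ such weights. With conditional probability at least $2^{-l-1}$, their signs are positive and the rest of the sum is nonnegative. As $k_0\Lambda_n^d/s_n\ge c_2\vartheta_n^{-1/2}$ for some $c_2>0$, we obtain

$$P\big(J_1^1\ge c_2l\vartheta_n^{-1/2}\big)\ge2^{-l-1}P(B_n\ge l),\qquad l=1,2,\dots \tag{18}$$

Assume that (6) holds. By Steps 1 and 2 above, $J_1^1\Rightarrow\mathcal N(0,\Gamma_{11})$ and $E(J_1^1)^2\to\Gamma_{11}$. So the variables $(J_1^1)^2$ are uniformly integrable.

If $\vartheta=0$, then (18) with $l=1$ gives

$$E(J_1^1)^2\mathrm I\{J_1^1\ge c_2\vartheta_n^{-1/2}\}\ge\frac{c_2^2}{4\vartheta_n}\big(1-\exp(-c_1\vartheta_n)\big)\to\frac{c_1c_2^2}4>0,$$

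which contradicts uniform integrability.

If $\vartheta>0$, then (18) and the Poisson limit of the binomial law give

$$P\big(\mathcal N(0,\Gamma_{11})\ge c_2l\vartheta^{-1/2}\big)\ge2^{-l-1}\exp(-c_1\vartheta)\frac{(c_1\vartheta)^l}{l!}$$

for every $l$. The left side is at most $\exp(-cl^2)$, so this is false for large $l$. Thus (6) fails in both cases. ∎

**Proof of Corollary 3.** Write $[\cdot]=[\cdot]_{R_n}$. We have

$$b_nJ_3^i\hat e_t^{\,i}=\frac{e_tK_t^i}{s_n}+\frac{(r(X_t)-\bar r_n(x_i))K_t^i}{s_n}+\frac{(\bar r_n(x_i)-r_n(x_i))K_t^i}{s_n}.$$

By (7), (13) and Step 1, the seminorm of the second term tends to zero in $L^2$. A cube of edge $R_n$ contains at most $cR_n^d\Lambda^d$ sites, and $|EK_t^i|\le ch^q$. Hence

$$E[K^i]^2\le cs_n^2+cNh^{2q}R_n^d\Lambda^d=cs_n^2\big(1+b_n^2R_n^d/\tau_n\big).$$

By (6), the squared seminorm of the third term is $O_P(b_n^{-2}+R_n^d/\tau_n)=o_P(1)$. Lemma 6(b) now gives $[b_n\sum_i\theta_iJ_3^i\hat e^{\,i}]^2\to\theta^\top\Gamma\theta$ in probability for every $\theta$. Polarization and $J_3^i\to g(x_i)$ complete the proof. ∎

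## 4. Examples

**Example 1.** Let $d=q=1$, $T_n=[0,n]$, $\Lambda_n\sim n^\beta$ and $h_n=n^{-\delta}$, with $\beta,\delta>0$ and $K\ge0$. However fast the mixing, Theorem A requires $1/4<\delta<1/2$ and $\delta\le\beta$. By Theorem 2, (6) holds for all fields satisfying (C1)–(C4) exactly when

$$\delta<1+\beta\qquad\text{and}\qquad(\beta,\delta)\text{ is not on the ray }\delta=\beta\ge\tfrac12 .$$

Under (C5) the ray is allowed too.

**Example 2.** Let $X$ and $\tilde X$ be independent real centred Gaussian fields with covariance

$$\rho(u)=\int\exp\Big(-\theta\sum_{l=1}^d|u_l|\Big)F(d\theta),$$

where $F$ is a probability measure on $(0,1]$ with $\int\theta^{-d}dF<\infty$. Let $Y_t=\Phi(Y_t)=r(X_t)+\tilde X_t$, with $r$ bounded and continuous. We check (C1)–(C5).

The spectral density is $f=\int f_\theta\,dF$, where

$$f_\theta(y)=\prod_l\frac{\theta}{\pi(\theta^2+y_l^2)},\qquad \theta^df_1\le f_\theta\le\theta^{-d}f_1 .$$

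The density $f_\theta$ belongs to the moving average of white noise with weight $\prod_l\sqrt{2\theta}\exp(-\theta u_l)$ on $[0,\infty)^d$. Restricting this weight to $[0,p]^d$ multiplies $f_\theta$ by $\prod_l|1-\exp(-(\theta+\mathrm iy_l)p)|^2$. The mixture $f^{(p)}$ of these modified densities has covariance zero for $\|u\|\ge p$, and

$$|f-f^{(p)}|\le\delta_pf,\qquad \delta_p=4^d\,\frac{\int\theta^{-d}\exp(-\theta p)\,dF}{\int\theta^d\,dF}\to0 .$$

By the Cauchy–Schwarz inequality, linear combinations of $(X,\tilde X)$ over sets at distance $p$ have correlation at most $\delta_p$. For jointly Gaussian families, the maximal correlation equals the maximal linear correlation (Kolmogorov and Rozanov, 1960). Hence $\alpha(p)\le\delta_p$, which gives (C1).

Condition (C2) is clear. Since $1-\rho(u)\ge c\min(1,\|u\|)$, condition (C3) holds with $\psi(u)=c(1+\|u\|^{-1/2})$. The function $\gamma_u=\rho(u)g_u$ is jointly continuous for $u\ne0$, which gives (C4). As $f>0$, the covariance matrices at three distinct sites are nonsingular, and (C5) follows by continuity and compactness.

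So for these fields, under (2) and (3), the limit (6) holds whenever $N_nh_n\to\infty$.

If $F(d\theta)$ is proportional to $\theta^{d-1/2}d\theta$, then $\rho(p,0,\dots,0)\ge cp^{-d-1/2}$ for $p\ge1$. By Theorem B, $\alpha(p)$ has a lower bound of the same order, so the mixing condition in (5) fails.

The choice $F=\delta_1$, $d=1,2$, gives the models simulated by Karácsony and Filzmoser (2010). Their responses are unbounded, so Theorem A does not cover them. Their runs with $L_n=1$ also have $|T_n|h_n^2=0.0375$ and $0.09$. Theorem 1 covers both models through (C5), with no need for $|T_n|h_n^2$ to be large.
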